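# Minimax Sampling Rates for Filtering Signals on Generalized Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral filters on graphs sampled from a generalized graphon are known to converge, but without a rate. We determine how fast the convergence can be. We allow every stretched $[0,1]$-valued graphon $W$ and every signal with $\|f\|_1,\|f\|_\infty\le1$, with nodes ordered by degree plus signal magnitude. The target is the response $\langle f,h(T_W)f\rangle$ of a filter $h$ of Hölder smoothness $r$, to be estimated from $n$ independently sampled nodes. Under uniform sampling from the best window, the minimax error has order $(\log n)^{-3r/2}$. Under the best sampling distribution fixed in advance, it has order $n^{-\min(3r/8,\,1/2)}$, up to logarithms at $r=4/3$. If the degrees and the signal are known beforehand, it has order $n^{-\min(r/2,\,1/2)}$, up to a logarithm at $r=1$. The slow rates come from pairs of graphons that have identical degrees and differ only at a tiny set of hubs. The upper bounds also hold for the filtered signal at the sampled nodes.

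## I. Introduction

A common way to process a signal on a very large graph is to sample some nodes and apply the filter on the induced subgraph. For dense graphs, graphon signal processing justifies this and supplies error bounds [5], [6]. For sparse graphs, Ji, Jian and Tay [1] develop a framework based on the generalized graphons of [2], which are integrable kernels on $\mathbb R_+^2$. They draw $n$ nodes uniformly from a window $[0,t]$ and prove that signals and continuous filters converge when first $n\to\infty$ and then $t\to\infty$ [1, Theorems 3 and 4].

These results do not say how many nodes are needed, or whether another sampling distribution would need fewer. For the operator norm and the eigenvalues, no answer can hold for all graphons at once.

**Example 1.** Let $W$ consist of a clique of measure $1/\sqrt2$ and a disjoint complete bipartite block, whose sides are $(0,\delta)$ and a set of measure $1/(4\delta)$. Then $\|W\|_1=1$, and the block has eigenvalues $\pm1/2$. For any given $n$ and sampling distribution, the sample misses $(0,\delta)$ with probability tending to one as $\delta\to0$. It then contains no trace of these eigenvalues.

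However, a bounded integrable signal has overlap only $O(\sqrt\delta)$ with the two missing eigenvectors. So the action of a filter *on a signal* may still be recoverable at a uniform rate. We show that it is, and we find the rate. It is governed by how quickly a signal can pass from ordinary nodes to hubs through intermediate degrees.

The closest earlier results are the following. Eigenvalue convergence for the generalized graphon process is proved in [3] when the degree function has all moments. Shu et al. [4] bound the transfer error under downsampling, using further assumptions, and their bound depends on the size of the original graph. Eigenvalue estimation by degree-proportional sampling is studied in [7], [8], and its optimal sample size is found in [9]. Our third regime is a counterpart of that setting for signals. Uniform and designed sampling are compared in [10] for recovering a signal on a *known* graph. Exponential lower bounds for estimating spectral densities from random walks appear in [11]. We know of no earlier matching bounds for filters on generalized graphons.

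Our contributions are these.

- We prove lower bounds for every estimator. For the single filter $h(\lambda)=|\lambda|$, the sampling scheme of [1] has worst-case error at least of order $(\log n)^{-3/2}$. No distribution fixed in advance improves on $n^{-3/8}$.
- We show that, up to an arbitrarily slowly vanishing factor, these errors occur infinitely often on one fixed graphon.
- We prove matching upper bounds with no smoothness or higher-moment assumption on $W$. For fixed designs, the rate $n^{-1/2}$ is attainable above filter smoothness $4/3$ and unattainable below it.

Section II defines the problem. Section III gives the construction and the lower bounds. Section IV bounds the propagation of signals, and Section V uses this to obtain the optimal rates. Section VI concludes. The proofs are collected in the Appendix.

*Notations.* We write $|S|$ for Lebesgue measure and $1_S$ for an indicator, or for multiplication by it. An unmarked norm is the $L^2$ norm or the operator norm. The imaginary unit is $\mathrm i$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $r$.

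## II. Signals, sampling designs and risk

A generalized graphon is here a symmetric integrable function $W:\mathbb R_+^2\to[0,1]$. We take it to be already stretched in the sense of [1], so that $\|W\|_1=1$. Its degree function and shift operator are
$$d_W(x)=\int W(x,y)\,dy,\qquad T_Wg(x)=\int W(x,y)g(y)\,dy .$$
The operator $T_W$ is self-adjoint, and $\|T_W\|\le\|W\|_2\le1$.

**Definition 1.** A pair $(W,f)$, with $f$ real, is *admissible* if $|f|\le1$, $\|f\|_1\le1$, and $d_W+|f|\le\rho$ on $(0,\infty)$ for some non-increasing $\rho$ with $\int\rho\le4$.

The last condition only fixes an ordering of the nodes. Given any $W$ and any $f$ with $|f|\le1$ and $\|f\|_1\le1$, discard the points where $d_W+|f|=0$. Lay out the sets $\{2^{k-1}<d_W+|f|\le2^k\}$ in decreasing order of $k$, and put $\rho=2^k$ on each. The result is admissible. In particular, every finite graph with $m\ge1$ edges is covered, and its shift is the adjacency matrix divided by $\sqrt{2m}$. Note that $\|f\|\le1$ and $\rho(x)\le4/x$.

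**Definition 2.** Write $r=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. The class $\mathcal H_r$ consists of the real functions $h$ supported in $[-2,2]$ whose derivatives of orders $0,\dots,k$ are bounded by $1$, and which satisfy $|h^{(k)}(\lambda)-h^{(k)}(\lambda')|\le|\lambda-\lambda'|^\alpha$.

The quantity to be estimated is
$$\theta_h(W,f)=\langle f,h(T_W)f\rangle=\int h\,d\nu ,$$
where $\nu$ is the spectral measure of $f$. Only the values of $h$ on $[-1,1]$ matter. For instance, $|\lambda|^r$ agrees there with a constant multiple of a member of $\mathcal H_r$.

A *design* is a probability measure $q$ on $\mathbb R_+$. We observe independent points $x_1,\dots,x_n$ with law $q$, the values $f(x_i)$, and a graph on these points. Its adjacency matrix $A$ has zero diagonal. Given the points, edges appear independently with probabilities $W(x_i,x_j)$.

**Definition 3.** The *minimax risk* of a filter $h$ is
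$$\inf_{q,\hat\theta}\ \sup_{(W,f)\text{ admissible}}\mathbb E\,|\hat\theta-\theta_h(W,f)| ,$$
where $\hat\theta$ is any function of the observations. It is denoted by

- $\mathcal R_n^{\rm unif}(h)$ if $q$ must be uniform on some window $[0,t]$, as in [1];
- $\mathcal R_n^{\rm fix}(h)$ if $q$ is arbitrary, but does not depend on $(W,f)$;
- $\mathcal R_n^{\rm deg}(h)$ if both $q$ and $\hat\theta$ may depend on the whole functions $d_W$ and $f$.

In each case, $\mathcal R_n(\mathcal H_r)$ is the supremum over $h\in\mathcal H_r$.

## III. Hidden hubs and lower bounds

We connect the support of the signal to a tiny set of hubs by a long chain of bipartite blocks. The couplings near the ends of the chain are weak, so that the ends resonate with each other. This device is familiar from quantum state transfer [12].

**Example 2.** Let $K\ge10$ be even, and put $\ell_K=K^32^{-K}$ and $\beta_K=1/(4K^{3/2})$. Define
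$$b_1=b_{K-1}=\frac1{4K},\qquad b_K=\beta_K,\qquad b_j=\frac1{4\sqrt K}\quad(2\le j\le K-2).$$
Let $p_j=1/2$ for odd $j$ and $p_j=1$ for even $j$. Define $a_0=1/2$ and $a_1,\dots,a_K$ by
$$p_j^2\,a_{j-1}a_j=b_j^2. \tag{1}$$
For even $j$, this gives $a_j/a_{j-2}=(b_j/b_{j-1})^2/4$. Hence $a_K=2^{-K-1}$ and $a_{K-1}=1/(8\ell_K)$.

*The chains.* Take disjoint sets $U_j^+,U_j^-$ of measure $a_j$ each, for $0\le j\le K$. Put
$$f=1_{U_0^+}-1_{U_0^-},\qquad Z=U_K^+\cup U_K^- .$$
Let $W_1=p_j$ between $U_{j-1}^+$ and $U_j^+$, and between $U_{j-1}^-$ and $U_j^-$. Let $W_0$ be the same, except that $W_0=1/2$ between all of $U_{K-1}^+\cup U_{K-1}^-$ and all of $Z$. The two kernels have the same degree function. Each has integral $4\sum_jb_j^2/p_j\le1/2$.

*The decoys.* Add to both a complete bipartite block between new sets $Y$ and $Y'$, of measures $\ell_K-2^{-K}$ and $1/(8\ell_K)$. Its integral is at most $1/4$. Then add a disjoint clique that brings the total to $1$. All other values are zero. The set $H=Y\cup Z$ has measure $\ell_K$, and all its points have degree $1/(8\ell_K)$ and signal $0$.

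*The layout.* Place the sets as consecutive intervals, in non-increasing order of degree plus $|f|$, treating $H$ as one interval. Both pairs $(W_0,f)$ and $(W_1,f)$ are then admissible. Since degree plus $|f|$ integrates to $2$, the right endpoint of $H$ is at most $16\ell_K$. So the right half of $H$ lies in $[\ell_K/2,16\ell_K]$. Cut this half into $K^3/2$ half-open *cells* of length $2^{-K}$. Any cell may serve as $Z$, and the choice changes neither the degree function nor $f$.

The two graphons agree unless one argument lies in $Z$. Nevertheless, the signal tells them apart.

**Lemma 1.** *Let $\nu_0,\nu_1$ be the spectral measures of $f$ for $W_0,W_1$. Then*
$$\nu_1(\{0\})\ge\tfrac25,\qquad \nu_0([-\beta_K/4,\beta_K/4])\le\tfrac1{10}.$$
*Moreover, for $0<r<2$,*
$$\int|\lambda|^r\,d\nu_0-\int|\lambda|^r\,d\nu_1\gtrsim K^{-3r/2}.$$

A suitably placed $Z$ escapes uniform sampling when $K\asymp\log n$. A fixed design must share its samples among the possible locations of $H$, so $Z$ escapes when $K\asymp n^{1/4}$. If the location of $H$ is known, $Z$ still hides among the decoys when $K\asymp n^{1/3}$.

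**Theorem 1.** *For every $r>0$ and $n\ge2$,*
$$\mathcal R_n^{\rm unif}(\mathcal H_r)\gtrsim(\log n)^{-3r/2},\qquad
\mathcal R_n^{\rm fix}(\mathcal H_r)\gtrsim n^{-\min(3r/8,\,1/2)},\qquad
\mathcal R_n^{\rm deg}(\mathcal H_r)\gtrsim n^{-\min(r/2,\,1/2)}.$$
*For $0<r<2$, the three risks of the single filter $|\lambda|^r$ are at least of order $(\log n)^{-3r/2}$, $n^{-3r/8}$ and $n^{-r/2}$, respectively.*

In Example 2, the filtered signal $h(T_W)f$ equals $\pm\theta_h(W,f)$ on $U_0^\pm$. The ambiguity therefore affects the output at every node that carries the input.

The convergence theorems of [1] concern a fixed graphon, whereas Example 2 changes with $n$. Fixing the graphon gains no definite factor.

**Corollary 1.** *Let $h(\lambda)=|\lambda|^r$ with $0<r<2$, and let $0<\epsilon_n\to0$. Let $(q_n,\hat\theta_n)$ be any sequence of fixed designs and estimators. Put $\delta_n=(\log n)^{-3r/2}$ if every $q_n$ is uniform on a window, and $\delta_n=n^{-3r/8}$ otherwise. Then there is one admissible pair $(W,f)$, continuous almost everywhere, such that*
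$$\limsup_{n\to\infty}\frac{\mathbb E\,|\hat\theta_n-\theta_h(W,f)|}{\epsilon_n\delta_n}=\infty .$$

## IV. Propagation of signals across scales

We now show that no graphon moves a signal to its hubs much faster than Example 2 does. From here on, write $T=T_W$, $d=d_W$ and $f_u=e^{\mathrm iuT}f$. Let $Q_K$ be the indicator of the complement of $[2^{-K},2^K]$.

**Lemma 2.** *There are absolute constants $C,c,c_0>0$ such that, for every admissible pair and every $K\ge2$,*
$$\|Q_Kf_u\|+\|Q_KTf_u\|\le Ce^{-cK}\qquad\text{whenever }|u|\le c_0K^{3/2}. \tag{2}$$
*Consequently, for every $\gamma>0$ and every real $u$,*
$$\int(1+|\log_2x|)^\gamma|f_u(x)|^2\,dx\le C_\gamma(1+|u|)^{2\gamma/3}. \tag{3}$$

The exponent comes from the edge budget. Among $K$ dyadic scales, most carry only $O(1/K)$ of the edges, and the shift has strength $O(K^{-1/2})$ there. Crossing them all takes time of order $K^{3/2}$. The proof uses the exponential weights of Combes and Thomas [13], with a weight that grows only on the scales that carry few edges.

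## V. Sampling and optimal rates

The upper bounds are attained by filtering on the sampled graph with importance weights.

**Algorithm 1** (filtering with a design of density $q$).

- Give node $i$ the weight $w_i=1/(nq(x_i))$. Put $\langle v,v'\rangle_n=\sum_iw_iv_i\overline{v_i'}$, with norm $\|\cdot\|_n$.
- Form the shift $(T_nv)_i=\sum_jA_{ij}w_jv_j$, which is self-adjoint for this inner product.
- With $Rg=(g(x_i))_{i\le n}$, output $h(T_n)Rf$ and $\hat\theta=\langle Rf,h(T_n)Rf\rangle_n$.

For uniform sampling, the weight is $t/n$. The stretch of [1] uses $1/\sqrt{2|E|}$ instead, where $|E|$ counts the sampled edges. This change is needed for a uniform bound. Indeed, take Example 1, let $f$ be the indicator of the clique, and let $h(\lambda)=\lambda$. The true response is $1/2$. The stretched sample gives $1$ whenever it has an edge and misses $(0,\delta)$.

For a random vector $v$, put $[v]=(\mathbb E\|v\|_n^2)^{1/2}$. We bound the errors of both outputs together:
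$$\mathrm{Err}=\mathbb E\,|\hat\theta-\theta_h(W,f)|+[\,h(T_n)Rf-Rh(T)f\,].$$

**Lemma 3.** *Let $(W,f)$ be admissible, let $S\subset\{q>0\}$, and let $L\ge0$ be an integer. Define*
$$\eta=\sup_{|u|\le2^L}\big(\|1_{S^c}f_u\|+\|1_{S^c}Tf_u\|\big),\qquad
\Gamma(\sigma)^2=1+\sup_{|u|\le\sigma}\int_S\frac{d+|f|}{q}\,|f_u|^2 .$$
*Then, for every $h\in\mathcal H_r$,*
$$\mathrm{Err}\lesssim2^{-Lr}+2^L\eta+n^{-1/2}\sum_{j=0}^L2^{j(1-r)}\,\Gamma(2^j). \tag{4}$$

**Theorem 2.** *Let $r>0$ and $n\ge2$. The following bounds hold for all admissible pairs and all $h\in\mathcal H_r$.*

*(a) If $q$ is uniform on $[0,\sqrt n]$, then $\mathrm{Err}\lesssim(\log n)^{-3r/2}$.*

*(b) If $q(x)$ is proportional to $x^{-1}(1+|\log_2x|)^{-3r/4}$ on $\{|\log_2x|\le n^{1/4}\}$, and is zero elsewhere, then*
$$\mathrm{Err}\lesssim\begin{cases}n^{-3r/8},&r<4/3,\\ n^{-1/2}(\log n)^{3/2},&r=4/3,\\ n^{-1/2},&r>4/3.\end{cases}$$

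*(c) If $q$ is proportional to $d+|f|$, then $\mathrm{Err}\lesssim n^{-\min(r,1)/2}$ for $r\ne1$, and $\mathrm{Err}\lesssim n^{-1/2}\log n$ for $r=1$.*

Table I combines Theorems 1 and 2.

**Table I.** Order of the minimax risk over $\mathcal H_r$.

| Design | General $r$ | Lipschitz filters ($r=1$) |
|---|---|---|
| Uniform on a window | $(\log n)^{-3r/2}$ | $(\log n)^{-3/2}$ |
| Best fixed design | $n^{-\min(3r/8,\,1/2)}$, $r\ne4/3$ | $n^{-3/8}$ |
| Degrees and signal known | $n^{-\min(r/2,\,1/2)}$, $r\ne1$ | between $n^{-1/2}$ and $n^{-1/2}\log n$ |

The first two rows are effects of the unbounded domain. Suppose that $W$ and $f$ live on a fixed window $[0,t]$, as in the classical theory. Uniform sampling from it gives $\eta=0$ and $\Gamma^2\le1+t(t+1)$. It therefore achieves the bounds of Theorem 2(c), with constants depending on $t$.

## VI. Conclusion

For Lipschitz filters, the uniform sampling scheme of [1] needs $\exp(\Theta(\epsilon^{-2/3}))$ nodes to reach worst-case error $\epsilon$, even with the best estimator. A design that uses only the ordering of the nodes reduces this to $\Theta(\epsilon^{-8/3})$, and no fixed design does better.

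These rates describe guarantees that are independent of the size of the network. The hard examples contain sets whose measures differ by a factor exponential in $K$, so better bounds may hold when that size is limited. We have not closed the logarithmic gaps at the two critical values of $r$, and we have not considered designs that adapt to earlier observations.

## Appendix: Proofs of theoretical results

**Proof of Lemma 1.** The functions $e_j=(1_{U_j^+}-1_{U_j^-})/\sqrt{2a_j}$ are orthonormal, and $e_0=f$. By (1),
$$T_{W_1}e_j=b_je_{j-1}+b_{j+1}e_{j+1},\qquad b_0=b_{K+1}=0 .$$
The same formula holds for $W_0$ with $b_K$ replaced by $0$, because the two signs cancel in the last block. Thus $\nu_1$ is the spectral measure of $e_0$ for a tridiagonal matrix $J_1$ on the sites $0,\dots,K$. Likewise, $\nu_0$ is that of its principal submatrix $J_0$ on $0,\dots,K-1$.

Define $z$ on the even sites by $z_0=1$ and $b_jz_{j-1}+b_{j+1}z_{j+1}=0$ for odd $j$. Then $J_1z=0$. We have $|z_j|=K^{-1/2}$ for even $2\le j\le K-2$, and $|z_K|=1$. Hence $\|z\|^2\le5/2$, and $\nu_1(\{0\})\ge z_0^2/\|z\|^2\ge2/5$.

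Define $v$ on the odd sites by $b_1v_1=1$ and $b_jv_{j-1}+b_{j+1}v_{j+1}=0$ for even $2\le j\le K-2$. Then $J_0v=e_0$. We have $|v_j|=4K$ for odd $j\le K-3$, and $|v_{K-1}|=4K^{3/2}$. Hence $\|v\|^2\le\frac32\beta_K^{-2}$. For $s=\beta_K/4$,
$$\nu_0([-s,s])=\|1_{[-s,s]}(J_0)J_0v\|^2\le s^2\|v\|^2\le\tfrac3{32}<\tfrac1{10}.$$

For the last claim, put $G_k(y)=y^2\langle e_0,(J_k^2+y^2)^{-1}e_0\rangle$ for $k=0,1$. When $0<r<2$, scaling shows that
$$|\lambda|^r=c_r\int_0^\infty\Big(1-\frac{y^2}{\lambda^2+y^2}\Big)y^{r-1}dy$$
for some $c_r>0$. Therefore
$$\int|\lambda|^rd\nu_0-\int|\lambda|^rd\nu_1=c_r\int_0^\infty\big(G_1(y)-G_0(y)\big)y^{r-1}dy. \tag{5}$$

Each $J_k^2$ preserves the span of the even sites. Since $J_0e_j=J_1e_j$ for even $j\le K-2$, the even block of $J_0^2$ is a principal submatrix of that of $J_1^2$. For positive definite $M$,
$$\langle e_0,M^{-1}e_0\rangle=\max_x\big(2\langle x,e_0\rangle-\langle x,Mx\rangle\big).$$
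Restricting $x$ to a subspace can only lower the maximum, so $G_1(y)\ge G_0(y)$ for all $y>0$. For $y\le\beta_K/4$, we have $G_1(y)\ge2/5$ and $G_0(y)\le y^2\|v\|^2\le1/10$. Thus (5) is $\gtrsim\beta_K^r$. ∎

The next lemma finds a scale that a given design neglects.

**Lemma 4.** *Let $\Lambda\ge16$, $n\ge2$ and $B_K=[\ell_K/\Lambda,\Lambda\ell_K]$. There is an even $K_0$, with $10\le K_0\le C_\Lambda n^{1/4}$, such that every design $q$ satisfies*
$$4n\,q(B_K)\le K^3\quad\text{for some even }K\in[K_0,2K_0]. \tag{6}$$
*For designs that are uniform on a window, one can take $K_0\le C_\Lambda\log n$.*

**Proof.** For $K\ge10$ we have $\ell_{K+2}\le\ell_K/2$. So a point lies in $B_K$ for at most $1+2\log_2\Lambda$ even values of $K\ge10$. Hence some even $K\in[K_0,2K_0]$ has $q(B_K)\le2(1+2\log_2\Lambda)/K_0$. This gives (6) once $K_0^4\ge8(1+2\log_2\Lambda)n$.

Now let $q$ be uniform on $[0,t]$. If $t\le\ell_{K_0}/\Lambda$, then $q(B_{K_0})=0$. Otherwise,
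$$q(B_{2K_0})\le\Lambda^2\ell_{2K_0}/\ell_{K_0}=8\Lambda^22^{-K_0}.$$
It suffices to have $2^{K_0}\ge32\Lambda^2n$. ∎

**Proof of Theorem 1.** We use the two-point method [14]. Suppose that (6) holds with $\Lambda=16$. In Example 2, choose $Z$ to be the cell of least $q$-measure. Then $q(Z)\le2q(B_K)/K^3\le1/(2n)$, so the sample misses $Z$ with probability at least $1/2$. On this event, the observations under $W_0$ and $W_1$ can be coupled to be equal. By the triangle inequality, every estimator satisfies
$$\max_{k=0,1}\mathbb E_k|\hat\theta-\theta_h(W_k,f)|\ge\tfrac14\,|\theta_h(W_1,f)-\theta_h(W_0,f)|. \tag{7}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. Put $s=\beta_{2K_0}/4$ and $h(\lambda)=cs^r\chi(\lambda/s)$. For small $c=c(r)$, this filter lies in $\mathcal H_r$. It does not depend on $q$. By Lemma 1, the right side of (7) is $\gtrsim K_0^{-3r/2}$. The same holds for $h=|\lambda|^r$ when $0<r<2$. Lemma 4 now gives the bounds $(\log n)^{-3r/2}$ and $n^{-3r/8}$.

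For $\mathcal R_n^{\rm deg}$, let $K=K_0$ be the least even integer with $K\ge10$ and $K^3\ge4n$. This fixes the degree function and the signal, and hence the design, before $Z$ is chosen. Condition (6) is automatic, and (7) gives $n^{-r/2}$.

It remains to prove $\mathcal R_n^{\rm deg}(\mathcal H_r)\gtrsim n^{-1/2}$, which implies the same bound for fixed designs. Let $f=1_{[0,1/2)}-1_{[1/2,1)}$. Let $\xi$ take independent random signs $\xi_1,\dots,\xi_{2n}$ on $2n$ equal subintervals of $[0,1/2)$, and put $\xi(x+1/2)=\xi(x)$. On $[0,1)^2$, define
$$W(x,y)=\tfrac12+\tfrac14f(x)f(y)\big(\xi(x)+\xi(y)\big),$$
and add a clique on $[1,1+1/\sqrt2)$. Since $\int f=\int f\xi=0$, the degree is $1/2$ on $[0,1)$ for every $\xi$. The pair is admissible, and
$$\langle f,T_Wf\rangle=\frac1{4n}\sum_{k=1}^{2n}\xi_k .$$
Given the sampled points, at least $n$ signs are independent of all observations. Their sum is symmetric and has mean absolute value $\gtrsim\sqrt n$, by Khintchine's inequality. So every estimator of $\langle f,T_Wf\rangle$ has average error $\gtrsim n^{-1/2}$. Finally, take $h\in\mathcal H_r$ equal to a positive multiple of $\lambda$ on $[-1,1]$. ∎

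**Proof of Corollary 1.** For each $i\ge1$, we use a copy of Example 2 with parameter $K_i$ and with all measures multiplied by $2^{-i}$. The copies are disjoint. Their kernels have total integral $1/3$, and their signals have total $L^1$ norm $1$. Add a clique of integral $2/3$.

Lay out all the sets in non-increasing order of degree plus $|f|$, keeping each set $H$ as one interval. Put $W=0$ and $f=0$ on any remaining points. The pair is admissible and locally constant almost everywhere. As in Example 2, the right half of the $i$th set $H$ lies in $B_{K_i}$, with $\Lambda=2^{i+4}$.

The response is additive over the copies, and scaling multiplies the $i$th contribution by $2^{-i(1+r)}$. Given $n_i$, choose $K_i$ by Lemma 4 for $q_{n_i}$ and $\Lambda=2^{i+4}$. By Lemma 1, switching the $i$th copy between $W_0$ and $W_1$ changes the response by at least $c_i\delta_{n_i}$, where $c_i>0$ depends only on $i$ and $r$. Choose $n_i$ increasing, with $i\epsilon_{n_i}\le c_i$. Once all $K_i$ and the layout are fixed, choose cells $Z_i$ with $q_{n_i}(Z_i)\le1/(2n_i)$.

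Select $W_0$ or $W_1$ in each copy by independent fair bits. Let $\pi_i$ be the probability, given the bits, that $\hat\theta_{n_i}$ errs by at least $c_i\delta_{n_i}/2$. Conditioning on all other bits and coupling as in (7) gives $\mathbb E\pi_i\ge1/4$. By the reverse Fatou lemma, some bit sequence has $\limsup_i\pi_i\ge1/4$. The corresponding graphon proves the claim. ∎

**Proof of Lemma 2.** Put $N=\lfloor K/2\rfloor$. For $j\in\mathbb Z$, define
$$I_j=[2^jN^{-1/2},\,2^{j+1}N^{-1/2}),\qquad m_j=|I_j|\,\rho(2^jN^{-1/2}).$$
Since $\rho$ is non-increasing, $m_j\le2\int_{I_{j-1}}\rho$, and so $\sum_jm_j\le8$. Let $T_{ij}=1_{I_i}T1_{I_j}$. The Hilbert–Schmidt bound and the Schur test give, respectively,
$$\|T_{ij}\|\le2^{(i+j)/2}N^{-1/2},\qquad
\|T_{ij}\|\le(m_im_jN)^{1/2}\,2^{-(i+j)/2}. \tag{8}$$

*The weight.* Call $k\in\{1,\dots,N\}$ *bad* if it lies in an interval $[a,b]$ of non-negative integers with
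$$\sum_{a\le|j|\le b}m_j>\frac{32(b-a+1)}N ,$$
and *good* otherwise. In a minimal cover of the bad integers by such intervals, no integer is covered three times. So there are at most $2\cdot8\cdot N/32=N/2$ bad integers. Let $\psi(k)$ count the good integers in $[1,k]$. Define the bounded weight $\omega=2^{\psi(|j|)/4}$ on $I_j$.

*The conjugated shift.* Put $\Delta=\omega T\omega^{-1}-T$. Its blocks are
$$\Delta_{ij}=\big(2^{(\psi(|i|)-\psi(|j|))/4}-1\big)T_{ij}.$$
Let $s=|i+j|$, so that $\big||i|-|j|\big|\le s$. If $\Delta_{ij}\ne0$, the interval with endpoints $|i|$ and $|j|$ contains a good integer. Hence $m_i,m_j\le32(s+1)/N$. Use the first bound in (8) if $i+j\le0$, and the second otherwise. In both cases,
$$\|\Delta_{ij}\|\le32(s+1)2^{-s/4}N^{-1/2}.$$
The row and column sums of these bounds are at most $CN^{-1/2}$, so $\|\Delta\|\le CN^{-1/2}$. As $T$ is self-adjoint,
$$\|\omega f_u\|=\|e^{\mathrm iu(T+\Delta)}\omega f\|\le e^{C|u|/\sqrt N}\|\omega f\|,\qquad
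\|\omega Tf_u\|\le(1+\|\Delta\|)\|\omega f_u\|.$$

*The tails.* We have
$$\int_{I_j}f^2\le\min(|I_j|,\,m_j^2/|I_j|)\le64\sqrt N\,2^{-|j|}.$$
Also $\omega^2\le2^{|j|/2}$ on $I_j$, so $\|\omega f\|\le CN^{1/4}$. If $x\in I_j$ and $|\log_2x|>K$, then $|j|\ge N$, and thus $\omega(x)\ge2^{N/8}$. The left side of (2) is therefore at most
$$CN^{1/4}\,2^{-N/8}\,e^{C|u|/\sqrt N}.$$
This proves (2) when $c_0$ is small enough.

For (3), put $K_*=\max(2,(|u|/c_0)^{2/3})$. The region $|\log_2x|\le K_*$ contributes at most $(1+K_*)^\gamma$. By (2), the rest contributes at most $\sum_{k\ge0}C^2(K_*+k+2)^\gamma e^{-2c(K_*+k)}\le C_\gamma$. ∎

**Proof of Lemma 3.** Write $P=1_S$ and $P'=1_{S^c}$. We repeatedly use $[Rg]\le\|g\|$.

*Step 1: one shift.* Let $g\in L^2$ vanish outside $S$. Given $x_i=x$, the $n-1$ variables $A_{ij}g(x_j)/q(x_j)$, $j\ne i$, are independent. Each has mean $Tg(x)$ and second moment $\int_SW(x,y)|g(y)|^2/q(y)\,dy$. Their sum divided by $n$ is $(T_nRg)_i$. Add its variance and squared bias, multiply by $w_i$, average over $x_i$, and sum over $i$. This gives
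$$[T_nRg-RTg]^2\le\frac1n\int_S\frac{d\,|g|^2}q+\frac{\|Tg\|^2}{n^2}.$$
Now define
$$\mathcal E=T_nRP-RPT=(T_nR-RT)P+R(P'T-TP').$$
It follows that
$$[\mathcal Ef_u]\le n^{-1/2}\Gamma(\sigma)+\eta\qquad\text{for }|u|\le\sigma\le2^L. \tag{9}$$

*Step 2: band-limited filters.* This step is a form of the operator Bernstein inequality (cf. [15]) that involves only the vectors $f_u$. Since $|Tg(x)|\le d(x)^{1/2}\|g\|$, we may use the pointwise version $f_u(x)=f(x)+\mathrm i\int_0^uTf_v(x)\,dv$. Differentiating $e^{\mathrm i(\tau-u)T_n}RPf_u$ in $u$ gives
$$e^{\mathrm i\tau T_n}RPf-RPf_\tau=\mathrm i\int_0^\tau e^{\mathrm i(\tau-u)T_n}\mathcal Ef_u\,du .$$
Let $g(\lambda)=\int_{-\sigma}^\sigma\tilde g(\tau)e^{\mathrm i\tau\lambda}d\tau$, with $\tilde g$ continuous and $\sigma\le2^L$. Integrating against $\tilde g$ gives
$$g(T_n)RPf-RPg(T)f=\int_{-\sigma}^\sigma a(T_n,u)\,\mathcal Ef_u\,du, \tag{10}$$
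where
$$a(\mu,u)=\mathrm i\int_u^{\sigma\operatorname{sgn}u}\tilde g(\tau)e^{\mathrm i(\tau-u)\mu}\,d\tau .$$
The same computation for scalars shows that
$$\int_{-\sigma}^\sigma a(\mu,u)e^{\mathrm iu\lambda}\,du=\frac{g(\mu)-g(\lambda)}{\mu-\lambda}.$$
Bernstein's inequality states that $\|g'\|_\infty\le\sigma\|g\|_\infty$. So Plancherel's theorem gives, for every real $\mu$,
$$\int_{-\sigma}^\sigma|a(\mu,u)|^2du\le\frac{\|g\|_\infty^2}{2\pi}\int_{\mathbb R}\min(\sigma,2/|s|)^2\,ds=\frac4\pi\,\sigma\|g\|_\infty^2 .$$
Expand (10) in an orthonormal eigenbasis of $T_n$, and apply Cauchy–Schwarz in $u$ to each coordinate. Its squared norm is at most $\frac4\pi\sigma\|g\|_\infty^2\int_{-\sigma}^\sigma\|\mathcal Ef_u\|_n^2\,du$. By (9),
$$[\,g(T_n)RPf-RPg(T)f\,]\le2\sigma\|g\|_\infty\big(n^{-1/2}\Gamma(\sigma)+\eta\big). \tag{11}$$

*Step 3: Hölder filters.* Write $h(\lambda)=\int\tilde h(\tau)e^{\mathrm i\tau\lambda}d\tau$, in the $L^2$ sense. Fix a smooth even $\varphi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$. Define $h_j$ by $\tilde h_j(\tau)=\varphi(2^{-j}\tau)\tilde h(\tau)$. We use the standard estimates for $h\in\mathcal H_r$,
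$$|\tilde h(\tau)|\lesssim(1+|\tau|)^{-r},\qquad\|h-h_j\|_\infty\lesssim2^{-jr}.$$
Put $y=h_L(T)f=\int\tilde h_L(\tau)f_\tau\,d\tau$. Then
$$h(T_n)Rf-Ry=(h-h_L)(T_n)Rf+h_L(T_n)RP'f-RP'y+\big(h_L(T_n)RPf-RPy\big).$$
In the norm $[\cdot]$, the first three terms are $\lesssim2^{-Lr}$, $\lesssim\eta$ and $\lesssim2^L\eta$. For the last term, apply (11) to $h_0$ with $\sigma=1$, and to each $h_j-h_{j-1}$ with $\sigma=2^j$, for $1\le j\le L$. Writing $B$ for the right side of (4), we obtain $[h(T_n)Rf-Ry]\lesssim B$. Since $\|y-h(T)f\|\lesssim2^{-Lr}$, the error of the filtered signal is $\lesssim B$.

*Step 4: the response.* Let $X=\langle RPf,Ry\rangle_n$. By Cauchy–Schwarz and Step 3,
$$\mathbb E|\hat\theta-X|\le[RP'f]\,[h(T_n)Rf]+[RPf]\,[h(T_n)Rf-Ry]\lesssim B.$$
The mean of $X$ is $\langle Pf,y\rangle$, which differs from $\theta_h(W,f)$ by $\lesssim\eta+2^{-Lr}$. Finally, $f^2\le|f|$ and Minkowski's inequality give
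$$\sqrt{n\operatorname{Var}X}\le\Big(\int_S\frac{f^2y^2}q\Big)^{1/2}\le\int_{|\tau|\le2^L}|\tilde h(\tau)|\,\Gamma(|\tau|)\,d\tau\lesssim\sum_{j=0}^L2^{j(1-r)}\Gamma(2^j).$$
This proves (4). ∎

**Proof of Theorem 2.** We always have $\mathrm{Err}\le4$, so we may assume that $n$ is large. In (a) and (b), take $S=[2^{-K},2^K]$, with $K$ given below. Let $L$ be the largest integer with $2^L\le c_0K^{3/2}$. By (2), the first two terms of (4) are $\lesssim K^{-3r/2}$.

(a) Take $K=\frac14\log_2n$. On $S$ we have $(d+|f|)/q\le4n^{3/4}$, so $\Gamma\lesssim n^{3/8}$. The last term of (4) is $\lesssim K^{3/2}n^{-1/8}\lesssim K^{-3r/2}$.

(b) Take $K=n^{1/4}$ and $\gamma=3r/4$. The normalizing constant of $q$ is $\kappa=2\ln2\int_0^K(1+k)^{-\gamma}dk$. On $S$,
$$\frac{d(x)+|f(x)|}{q(x)}\le4\kappa\,(1+|\log_2x|)^\gamma .$$
By (3), $\Gamma(2^j)\lesssim\kappa^{1/2}2^{j\gamma/3}$. Since $1-r+\gamma/3=1-\gamma$, we obtain
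$$\mathrm{Err}\lesssim n^{-3r/8}+\sqrt{\kappa/n}\,\sum_{j=0}^L2^{j(1-\gamma)} .$$

- If $\gamma<1$, then $\kappa\asymp K^{1-\gamma}$ and the sum is $\asymp K^{3(1-\gamma)/2}$. The second term is $\asymp K^{2(1-\gamma)}n^{-1/2}=n^{-3r/8}$.
- If $\gamma=1$, then $\kappa$ and the sum are both $\asymp\log n$.
- If $\gamma>1$, both are bounded.

(c) Take $S=\{d+|f|>0\}$. Both $f$ and the range of $T$ vanish outside $S$, so $\eta=0$. Also $(d+|f|)/q\le2$ on $S$, so $\Gamma^2\le3$. Apply (4) with $2^L\asymp\sqrt n$. ∎
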